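\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\renewcommand{\O}{\mathrm O}

\title{Limits of Deterministic Parameter-Free Nonconvex Optimization\\ without Function Values or Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The higher-order regularization recipe of Marumo and Takeda gives parameter-free gradient and Newton methods that never evaluate the objective.
Its optimal bounds require either a fixed horizon or restarts from the initial point.
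We study what deterministic methods that use only the first $q$ derivatives lose without such restarts.
First, consider memoryless descent-direction rules that know neither a horizon nor the accuracy $\eps$.
If such a rule has complexity $\O(L^A\eps^{-1-1/q}\log^B(1/\eps))$, uniformly in $L\ge1$, on functions with an $L$-Lipschitz $q$th derivative and unit initial gap, then $(qA-1)B\ge1$.
For $q\le2$ and $A>1+1/q$, the recipe attains every pair strictly above this curve.
Second, we allow arbitrary memory and knowledge of $\eps$, but leave the H\"older exponent unknown.
We characterize all complexity exponents that restart-free methods can attain simultaneously, and attain them with regularization fixed in advance as a function of $\eps$.
In particular, the complexities of a restart-free second-order method under a Lipschitz gradient and under a Lipschitz Hessian have product $\Omega(\eps^{-4})$, and this is tight.
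Finally, optimal rates over an interval of H\"older exponents require $\Omega(\log(1/\eps))$ restarts.
\end{abstract}

\noindent\textbf{Keywords:} Nonconvex optimization, parameter-free algorithms, lower bounds, higher-order regularization, restarts

\noindent\textbf{MSC2020:} 90C26, 90C60, 65K05

\section{Introduction}
We study how many derivative evaluations are needed to find an $\eps$-stationary point, $\norm{\nabla f(x)}\le\eps$, of the problem
\[
 \min_{x\in\R^d}\ f(x),
\]
when the smoothness of $f$ is unknown.
If $f$ has a finite infimum and a Lipschitz $q$th derivative, the optimal dimension-free complexity of $q$th-order methods is $\Theta(\eps^{-1-1/q})$~\citep{birgin,carmon}.

Marumo and Takeda~\citep{mt} showed that, for $q=1,2$, this rate can be reached without observing whether the steps succeed.
Let $T_k(s)\coloneqq\sum_{j=1}^q\nabla^jf(x_k)[s]^j/j!$.
Their \emph{higher-order regularization} sets
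\begin{equation}\label{eq:hor}
 x_{k+1}=x_k+s_k,\qquad
 s_k\in\argmin_{s\in\R^d}\Bigl\{T_k(s)+\frac{\lambda_k}{p}\norm{s}^p\Bigr\},\qquad p>q+1,
\end{equation}
with $(\lambda_k)$ chosen before the run.
The objective may increase, but the large exponent $p$ limits the increase for every value of the Lipschitz constant.

These guarantees leave room for improvement in two places.
First, the optimal rate needs either the number of iterations as input or a doubling trick that repeatedly goes back to $x_0$.
The horizon-free schedule in \citep[Theorem~1]{mt} loses logarithmic factors.
Second, the schedules depend on the exact order of the model error.
When it is combined with an acceptance test, the same subproblem adapts to an unknown H\"older exponent~\citep{cgt19}.
For example, one second-order method then has complexity $\O(\eps^{-3/2})$ under a Lipschitz Hessian and $\O(\eps^{-2})$ under a Lipschitz gradient.

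The authors of \citep{mt} point out that their guarantee relies on the restart because the objective is not monotone.
This leaves open whether a better schedule, another regularizer, or an adaptive choice of $\lambda_k$ could do without it.

\paragraph{Contributions.}
We prove lower bounds for both questions and show that \eqref{eq:hor} matches them.
All the lower bounds concern deterministic methods that see derivatives but not function values.
\begin{itemize}
\item \emph{An unknown Lipschitz constant costs logarithms.}
Consider any descent-direction rule whose step depends only on $k$ and the current derivatives.
A complexity bound $\O(L^A\eps^{-1-1/q}\log^B(1/\eps))$, uniform over Lipschitz constants $L\ge1$ at unit initial gap, forces
\[
 (qA-1)B\ge1
\]
(Theorem~\ref{thm:log-lower}).
For $q\le2$ and $A>1+1/q$, the method \eqref{eq:hor} attains every pair with $(qA-1)B>1$ (Theorem~\ref{thm:log-upper}).
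The exponent $p$ thus parametrizes an optimal trade-off among all such rules.

\item \emph{An unknown H\"older exponent costs powers of $1/\eps$.}
Now allow arbitrary memory and knowledge of $\eps$.
Call a method restart-free if, on a linear function, it always keeps a fixed fraction of its past progress, up to an additive constant.
We characterize the complexity exponents that one such method can attain on any set of H\"older classes.
All of them are attained by \eqref{eq:hor} with $p$ and $(\lambda_k)$ computed from $\eps$ before the run (Theorem~\ref{thm:profile}).

For $q=2$, a restart-free method with complexity $\O(\eps^{-3/2})$ under a Lipschitz Hessian needs $\Omega(\eps^{-5/2})$ iterations under a Lipschitz gradient, which is worse than gradient descent.
This is tight (Theorem~\ref{thm:two}).
For $q=1$, one method attains the exponent $1+1/\nu+\log(1/\nu)$ for every H\"older exponent $\nu$.
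The extra term $\log(1/\nu)$ cannot be lowered by an amount that tends to infinity as $\nu\to0$ (Corollary~\ref{cor:ln}).

\item \emph{Logarithmically many restarts are necessary.}
A method that is within a constant factor of optimal on an interval of H\"older exponents must make $\Omega(\log(1/\eps))$ returns toward its initial point, which is the order used by the doubling trick (Theorem~\ref{thm:returns}).
\end{itemize}

Our hard functions rise between the query points while showing a negative slope at those points.
This device is due to Chewi, Bubeck, and Salim~\citep{chewi}, who used it for a single known function class.
What is new here is the interaction between classes.
A guarantee on one class forces long steps.
On a rougher class these steps gain height unnoticed, and the method must then spend time descending.

\paragraph{Organization.}
Section~\ref{sec:setting} fixes the model and constructs the hard functions.
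Sections~\ref{sec:lip}, \ref{sec:holder}, and~\ref{sec:returns} prove the three results in turn, and Section~\ref{sec:conclusion} lists open questions.
Further related work is discussed at the ends of Sections~\ref{sec:lip} and~\ref{sec:holder}.

\paragraph{Notation.}
We write $\N=\{0,1,\dots\}$, and $\log$ is the natural logarithm.
Norms are Euclidean or induced operator norms.
The integer $q\ge1$ is fixed, $\beta\coloneqq1+1/q$, and $x_0=0$.

\section{Setting and hard functions}\label{sec:setting}

\subsection{Function classes and methods}
Let $I_1\coloneqq(0,1]$, and let $I_q\coloneqq[q-1,q]$ for $q\ge2$.
For $a\in I_q$, put $\nu\coloneqq a-q+1\in[0,1]$.
Let $\F_a(L,\Delta)$ be the set of $C^q$ functions, in any dimension, such that
\[
 \norm{\nabla^qf(x)-\nabla^qf(y)}\le L\norm{x-y}^{\nu}\quad(x\ne y),\qquad f(0)-\inf f\le\Delta .
\]
The case $a=q$ is that of a Lipschitz $q$th derivative.
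In general, $a$ is the order of the error in the model gradient, since Taylor's theorem gives
\begin{equation}\label{eq:taylor}
 f(x_k+s)-f(x_k)\le T_k(s)+L\norm{s}^{a+1},\qquad
 \norm{\nabla f(x_k+s)-\nabla T_k(s)}\le L\norm{s}^a .
\end{equation}

In our results, a \emph{method} is a deterministic rule that computes $x_{k+1}$ from $\eps$ and the derivatives of orders $1,\dots,q$ at $x_0,\dots,x_k$.
Every query point counts as an iterate.
The complexity of a method is
\[
 N_a(L,\Delta,\eps)\coloneqq\sup_{f\in\F_a(L,\Delta)}\ \inf\{k\in\N:\norm{\nabla f(x_k)}\le\eps\}.
\]
A scheme that takes an iteration budget as input becomes a method once a way of choosing the budget is specified.
Our lower bounds use only $d=1$, and our upper bounds hold for every $d$.
In \eqref{eq:hor}, ties are broken by a fixed rule.

\subsection{Preliminaries: An interpolation lemma}
The next lemma prescribes the derivatives at given nodes and lets the function rise between them.
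It combines the construction of \citep{chewi} with Hermite interpolation as used in \citep{cgt10}.

\begin{lemma}\label{lem:interp}
There is $c\in(0,1]$, depending only on $q$, with the following property.
Let $a\in I_q$ and $L>0$.
Let $0=\tau_0<\tau_1<\cdots$ be unbounded, put $h_j\coloneqq\tau_{j+1}-\tau_j$, and let $g_0,g_1,\dots>0$.
Suppose that either all $g_j$ are equal, or $a=q$ and $0\le g_j-g_{j+1}\le cLh_j^q$ for all $j$.
Then there is $\varphi\in C^q(\R)$ such that:
\begin{itemize}
\item $|\varphi^{(q)}(t)-\varphi^{(q)}(t')|\le L|t-t'|^{\nu}$ for $t\neq t'$, and $\varphi(t)=-g_0t$ for $t\le0$;
\item $\varphi'(\tau_j)=-g_j$ and $\varphi^{(i)}(\tau_j)=0$ for all $j$ and $2\le i\le q$;
\item for all $j$ and $u\in[0,1]$,
\begin{equation}\label{eq:height}
 \varphi(\tau_j+uh_j)\ge\sum_{i<j}\bigl(cLh_i^{a+1}-g_ih_i\bigr)+cLh_j^{a+1}u^{q+1}-g_jh_ju .
\end{equation}
\end{itemize}
\end{lemma}
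\begin{proof}
On $[0,1]$, let $\psi(u)\coloneqq Z\int_0^uv^q(1-v)^q\,dv$, where $Z$ is chosen so that $\psi(1)=1$, and let $\Psi(u)\coloneqq\int_0^u\psi\ge0$.
The derivatives of $\psi$ of orders $1,\dots,q$ vanish at $0$ and $1$.
The ratio $\psi(u)/u^{q+1}=Z\int_0^1w^q(1-uw)^q\,dw$ is nonincreasing, so $\psi(u)\ge u^{q+1}$.
Set $1/c\coloneqq1+2\max|\psi^{(q)}|+2\max|\psi^{(q+1)}|$.

Define $\varphi(t)=-g_0t$ for $t\le0$, and recursively
\[
 \varphi(\tau_j+uh_j)\coloneqq\varphi(\tau_j)-g_jh_ju+(g_j-g_{j+1})h_j\Psi(u)+cLh_j^{a+1}\psi(u).
\]
The one-sided derivatives at the nodes have the stated values, so $\varphi\in C^q$.
The bounds on $\Psi$ and $\psi$ give \eqref{eq:height}.

On the $j$th piece we have $|\varphi^{(q+1)}|\le\frac L2h_j^{\nu-1}$.
If $a=q$, then $\nu=1$, and the Lipschitz bound follows on all of $\R$.
Otherwise all $g_j$ are equal, so $\varphi^{(q)}$ takes the same value at all nodes and on $(-\infty,0]$.
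Within one piece, $|\varphi^{(q)}(t)-\varphi^{(q)}(t')|\le\frac L2|t-t'|^\nu$.
For points in different pieces, compare each point with the nearest node lying between them and add the two bounds.
\end{proof}

From now on, $c$ denotes this constant.

\section{Unknown Lipschitz constant}\label{sec:lip}
This section treats $a=q$, the setting of \citep{mt}, and asks how far the horizon-free bound can be improved.

\subsection{Algorithms and assumptions}
\begin{assumption}[Memoryless rule]\label{asm:memoryless}
There are maps $\Phi_0,\Phi_1,\dots$, independent of $\eps$, such that
$x_{k+1}-x_k=\Phi_k(\nabla f(x_k),\dots,\nabla^qf(x_k))$.
Moreover, $\langle g,\Phi_k(g,\dots)\rangle\le0$ for all arguments.
\end{assumption}
No continuity or monotonicity of $\Phi_k$ is required.
The assumption covers gradient and Newton steps with any radial regularizer and any schedule fixed in advance, including normalized and clipped gradient descent.
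In dimension one, write $\phi_k(g)\coloneqq\Phi_k(-g,0,\dots,0)\ge0$ for $g>0$.

\subsection{Lower bound}
We describe hard functions by the slopes that they show to the method.
Given $1\ge g_0\ge\dots\ge g_n>0$, define the steps and the \emph{heights}
\[
 h_k\coloneqq\phi_k(g_k),\qquad H_k\coloneqq\frac12+\sum_{i<k}\bigl(cLh_i^{q+1}-g_ih_i\bigr).
\]
We call $(g_0,\dots,g_n)$ an \emph{$L$-path of length $n$} if $g_k-g_{k+1}\le cLh_k^q$ for $k<n$ and $H_k\ge0$ for $k\le n$.
For $L'\ge L$, an $L$-path is also an $L'$-path, with heights at least as large.
We will often use
\begin{equation}\label{eq:loss}
 cLh^{q+1}-gh\ge-g^\beta(cL)^{-1/q}\qquad(h\ge0),
\end{equation}
which holds because the left-hand side is negative only if $h<(g/(cL))^{1/q}$.
Put $L_0\coloneqq4^q/c$.

\begin{lemma}\label{lem:path}
Suppose that Assumption~\ref{asm:memoryless} holds and let $L\ge L_0$.
If $(g_0,\dots,g_n)$ is an $L$-path, then $N_q(L,1,g_n/2)>n$.
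\end{lemma}
\begin{proof}
Let $t_k\coloneqq\sum_{i<k}h_i$.
Apply Lemma~\ref{lem:interp} to the distinct points among $t_0,\dots,t_n$, assigning $g_k$ to $t_k$, followed by the points $t_n+1,t_n+2,\dots$, to which we assign $g_n$.
The assignment is consistent because $h_k=0$ implies $g_{k+1}=g_k$.
Each added interval contributes $cL-g_n\ge0$ to the sum in \eqref{eq:height}, so this sum is always at least $-1/2$.
By \eqref{eq:loss}, the remaining terms add up to at least $-1/4$.
Hence $\varphi\in\F_q(L,1)$.
By induction, the iterates on $\varphi$ are $t_0,\dots,t_n$, and $|\varphi'(t_k)|\ge g_n$ at each of them.
\end{proof}

Fix an integer $R\ge2$, and let $G_j\coloneqq R^{-j/\beta}$ for $j\in\N$.
A path \emph{reaches level $j$ with height $S$} if its length is $R^j$, its last slope is $G_j$, and its last height is at least $S$.
By \eqref{eq:loss}, a step taken with slope $G_j$ lowers the height by at most $R^{-j}(cL)^{-1/q}$.
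In particular, the constant sequence $G_j,\dots,G_j$ shows that
\begin{equation}\label{eq:base}
 \text{for every $j$, some $L_0$-path reaches level $j$ with height $1/4$.}
\end{equation}

The next lemma is the main step.
If each level can be reached with height $S$, a fast method must be ready to descend by $S$ at each level.
Having no memory, it takes the same steps on a rougher function, where they gain height.
These gains accumulate over the levels.

\begin{lemma}\label{lem:amplify}
Suppose that Assumption~\ref{asm:memoryless} holds.
Let $L\ge L_0$ and $S>0$, and let $1\le W\le R$ and $0\le j_0\le j_1$ be integers.
Suppose that, for each $j_0\le j\le j_1$, some $L$-path reaches level $j$ with height $S$ and $N_q(L,1,G_j/2)\le WR^j$.
Then
\[
 L'\coloneqq\frac1c\Bigl(\frac{4W}{S}\Bigr)^q\ge L,
\]
and, for each $j_0\le j\le j_1$, some $L'$-path reaches level $j$ with height $(j-j_0+1)S$.
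\end{lemma}
\begin{proof}
Fix $j$, and extend the given $L$-path with constant slope $G_j$ to length $WR^j$.
By Lemma~\ref{lem:path}, the extension is not an $L$-path, so one of its heights is negative.
The extension therefore loses more than $S$ in height.
Bounding this loss in two ways gives
\[
 W(cL)^{-1/q}>S,\qquad X_j\coloneqq G_j\sum_{k=R^j}^{WR^j-1}\phi_k(G_j)>S .
\]
The first inequality proves $L'\ge L$.
The second, together with Jensen's inequality and $G_j^{q+1}R^{jq}=1$, gives
\begin{equation}\label{eq:gain}
 \sum_{k=R^j}^{WR^j-1}\bigl(cL'\phi_k(G_j)^{q+1}-G_j\phi_k(G_j)\bigr)
 \ge\frac{cL'X_j^{q+1}}{W^q}-X_j\ge(4^q-1)X_j\ge3S .
\end{equation}

We prove the last claim by induction on $j$, measuring all heights with $L'$.
For $j=j_0$, use the given $L$-path.
Suppose that an $L'$-path reaches level $j<j_1$ with height $H\ge S$.
Extend it with slope $G_j$ to length $WR^j$.
The total loss along the extension is at most $W(cL')^{-1/q}=S/4$, so all heights stay nonnegative.
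By \eqref{eq:gain}, the last height is at least $H+3S$.

Let $k\in[R^j,WR^j)$ be the last index with $cL'\phi_k(G_j)^q\ge G_j$.
It exists because the sum in \eqref{eq:gain} is positive.
Later steps do not increase the height, so $H_{k+1}\ge H+3S$.
Cut the path at length $k+1\le R^{j+1}$ and replace its last slope by $G_{j+1}$.
This is allowed by the choice of $k$, and it does not change $H_{k+1}$.
Finally, extend the path with slope $G_{j+1}$ to length $R^{j+1}$, which loses at most $(cL')^{-1/q}\le S/4$.
The result is an $L'$-path that reaches level $j+1$ with height $H+S$.
\end{proof}

The conclusion of Lemma~\ref{lem:amplify} has the same form as its hypothesis.
Iterating the lemma gives the following bound.

\begin{theorem}\label{thm:log-lower}
Suppose that Assumption~\ref{asm:memoryless} holds.
\begin{enumerate}
\item[(a)] There is $L>0$ for which $N_q(L,1,\eps)$ is not $\O(\eps^{-\beta})$ as $\eps\to0$.
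\item[(b)] Let $A,B\ge0$ and $C>0$. If
\begin{equation}\label{eq:AB}
 N_q(L,1,\eps)\le CL^A\eps^{-\beta}\log^B(1/\eps)\qquad\text{for all $L\ge1$ and $0<\eps\le1/2$},
\end{equation}
then $(qA-1)B\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose otherwise.
The method does not depend on $\eps$, so $N_q$ is nonincreasing in $\eps$.
Hence, for each $L$, there is an integer $W(L)\ge2$ with $N_q(L,1,g/2)\le W(L)g^{-\beta}$ for all $g\in(0,1]$.
Put $L_1\coloneqq(16W(L_0))^q/c$ and $R\coloneqq\max\{W(L_0),W(L_1)\}$.
By \eqref{eq:base} and Lemma~\ref{lem:amplify}, every level $j$ is reached by an $L_1$-path with height $(j+1)/4$.
Applying the lemma again with $j_0=j_1=j$ gives $(16W(L_1)/(j+1))^q\ge cL_1$, which is false for large $j$.

(b) Suppose that $(qA-1)B<1$.
Increasing $A$ preserves \eqref{eq:AB}, so we may assume that $qA>1$ and still $(qA-1)B<1$.
Choose $B'>B$ with $(qA-1)B'<1$, and define
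\[
 \xi_0\coloneqq0,\qquad \xi_{n+1}\coloneqq q(A\xi_n+B'-n).
\]
The solution of this recursion is
\[
 \xi_n=\frac{qn}{qA-1}-\frac{q\,(1-(qA-1)B')}{(qA-1)^2}\bigl((qA)^n-1\bigr),
\]
which tends to $-\infty$.
Let $n_*$ be the first index with $\xi_{n_*}<0$.

For a large integer $m$ and $0\le n<n_*$, define
\[
 S_n\coloneqq\frac{m^n}{4},\qquad W_n\coloneqq\lceil L_n^Am^{B'}\rceil,\qquad L_{n+1}\coloneqq\frac1c\Bigl(\frac{4W_n}{S_n}\Bigr)^q,
\]
and let $R\coloneqq\max_{n<n_*}W_n$.
Since $\xi_n\ge0$ for $n<n_*$, induction gives $L_n=\Theta(m^{\xi_n})$ for $n\le n_*$ as $m\to\infty$.
In particular, $L_{n_*}\to0$ and $\log R=\O(\log m)$.
For $j\le n_*m$, it follows that $\log(2/G_j)=\O(m\log m)$.
Hence, for all large $m$, \eqref{eq:AB} implies
\begin{equation}\label{eq:budget}
 N_q(L,1,G_j/2)\le L^Am^{B'}R^j\qquad(L\ge1,\ 0\le j\le n_*m).
\end{equation}

We claim, for $0\le n\le n_*$, that $L_n\ge L_0$ and that each level $j\in[nm,n_*m]$ is reached by an $L_n$-path with height $m^n/4$.
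For $n=0$, this is \eqref{eq:base}.
If the claim holds for some $n<n_*$, then \eqref{eq:budget} allows us to apply Lemma~\ref{lem:amplify} with $(L,S,W,j_0,j_1)=(L_n,S_n,W_n,nm,n_*m)$.
This gives $L_{n+1}\ge L_n$, and height at least $mS_n$ at each level $j\ge(n+1)m$ in the range.
The claim follows.
For large $m$, the inequality $L_{n_*}\ge L_0$ contradicts $L_{n_*}\to0$.
\end{proof}

\subsection{Upper bound}
Let $q\in\{1,2\}$ and $f\in\F_q(L,\Delta)$.
By \citep[Lemmas~4 and~6]{mt}, for every positive schedule and every $k\ge1$, the method \eqref{eq:hor} satisfies
\begin{equation}\label{eq:mt}
 \min_{0\le i\le k}\norm{\nabla f(x_i)}\le\frac2k\Bigl(\sum_{i<k}\lambda_i\Bigr)^{\frac1p}
 \Bigl(12\Delta+2L\sum_{i<k}\Bigl(\frac L{\lambda_i}\Bigr)^{\frac{q+1}{p-q-1}}\Bigr)^{1-\frac1p}.
\end{equation}
We apply the standard device of inserting a logarithm that makes the second sum converge.
Define
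\[
 A_p\coloneqq\beta\,\frac{p-1}{p-q-1},\qquad B_p\coloneqq\frac{p-q-1}{qp}.
\]
Then $(qA_p-1)B_p=1$, and $A_p$ ranges over $(\beta,\infty)$ as $p$ ranges over $(q+1,\infty)$.

\begin{theorem}\label{thm:log-upper}
Let $q\in\{1,2\}$, $A>\beta$, and $(qA-1)B>1$.
There are $p$ and $(\lambda_k)$, depending only on $q$, $A$, and $B$, such that \eqref{eq:hor} satisfies Assumption~\ref{asm:memoryless} and \eqref{eq:AB} for some $C$.
The same bound holds for every initial gap $\Delta$, with $C$ depending on $\Delta$.
\end{theorem}
\begin{proof}
Comparing the model values at $s_k$ and $-s_k$ gives $\langle\nabla f(x_k),s_k\rangle\le0$, so Assumption~\ref{asm:memoryless} holds.
Choose $p$ such that $A_p<A$ and $\theta\coloneqq B/B_p>1$, and set
\[
 \lambda_k\coloneqq\bigl((k+2)\log^\theta(k+2)\bigr)^{\frac{p-q-1}{q+1}} .
\]
Then $\sum_i\lambda_i^{-(q+1)/(p-q-1)}<\infty$ and $\sum_{i<k}\lambda_i\le k\lambda_{k-1}$.
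Let $L\ge1$, and suppose that none of $x_0,\dots,x_k$ is $\eps$-stationary.
Raising \eqref{eq:mt} to the power $\beta$ gives $k=\O(Q\log^B(k+1))$, where $Q\coloneqq L^{A_p}\eps^{-\beta}\ge2$.
Hence $k=\O(Q\log^BQ)$.
The powers of $\log L$ are absorbed by $L^{A-A_p}$.
\end{proof}

For $q=1$, the horizon-free bound in \citep[Theorem~1]{mt} corresponds to $A=A_p$ and $B=2(p-1)/p=B_p+1$, up to powers of $\log L$.
Thus one factor of $\log(1/\eps)$ can be removed from that bound, up to an arbitrarily small power.
No memoryless rule can remove more than one without a larger power of $L$.

\paragraph{Related work.}
Yang et al.~\citep{yang} showed that untuned SGD with polynomially decaying stepsizes can depend exponentially on $L$, and that normalization avoids this at the price of logarithms.
Theorem~\ref{thm:log-lower} shows that logarithms are unavoidable for memoryless rules even without noise.
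Some restriction on memory is needed, because AdaGrad-Norm has deterministic complexity $\O(\eps^{-2})$~\citep{ward}.
Limits of horizon-free schedules have recently been established for convex problems~\citep{tsai,li}.
Carmon and Hinder~\citep{poa} formalized the cost of unknown parameters in stochastic convex optimization.
Jiang et al.~\citep{jiang} determined this cost for two classes of nonconvex trust-region methods, both of which use function values.

\section{Unknown H\"older exponent}\label{sec:holder}
We now drop Assumption~\ref{asm:memoryless} and ask one method to work for several orders $a\in I_q$.

\subsection{Algorithms and assumptions}
Let $t_0,t_1,\dots$ be the iterates of a method on the linear function $t\mapsto-2\eps t$, and let $y_k\coloneqq2\eps t_k$ be the decrease achieved by iteration $k$.
We call this sequence the \emph{linear run}.

\begin{assumption}[Restart-free method]\label{asm:free}
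There are $\theta\in(0,1]$ and $D\ge0$, independent of $\eps$, such that $y_k\ge\theta y_j-D$ for all $j\le k$.
\end{assumption}

Nothing is assumed about the behavior on other functions.
Every method that never moves uphill on a linear function satisfies the assumption with $\theta=1$ and $D=0$.
Examples are \eqref{eq:hor} with any derivative-based choice of $\lambda_k$, AdaGrad-Norm, the objective-function-free regularization method of \citep{gjt}, and heavy-ball methods with nonnegative momentum, with or without momentum resets.

\subsection{Lower bound}
For $i\in\N$ and $N\in\N\cup\{\infty\}$, define
\[
 J_i\coloneqq(2^i,2^{i+1}),\qquad n_i(N)\coloneqq1+\#\{k\le N:y_k\in J_i\},\qquad C_0\coloneqq 2^{q+3}/c .
\]
Since $y_0=0$, we have $n_i(N)\le N+1$.
The first lemma applies to every method.
It says that a complexity guarantee forces the linear run to sample the intervals $J_i$ densely.

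\begin{lemma}\label{lem:dense}
Let $a\in I_q$, $\Delta\ge2$, and $N\in\N$.
If $N_a(1,\Delta,\eps)\le N$, then there is $m\in\N$ with $2^{m+2}>\Delta$ such that
\begin{equation}\label{eq:dense}
 (2^i/\eps)^{a+1}\le C_0\,2^m\,n_i(N)^a\qquad(0\le i\le m).
\end{equation}
In particular,
\begin{equation}\label{eq:top}
 N+1\ge n_m(N)\ge C_0^{-1/a}\,2^m\eps^{-1-1/a}.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:interp} with $L=1$ and all $g_j=2\eps$.
As nodes, take $0$, the positive points among $t_1,\dots,t_N$, and the points $2^i/(2\eps)$ for $i\in\N$.
The derivatives of $\varphi$ at $t_0,\dots,t_N$ agree with those of the linear function.
The method therefore generates the same points on $\varphi$, and none of them is $\eps$-stationary.
Hence $\varphi\notin\F_a(1,\Delta)$, which means that $\varphi(t)<-\Delta$ for some $t>0$.

Put $y\coloneqq2\eps t$.
By \eqref{eq:height}, $y>\Delta\ge2$.
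Choose $m\in\N$ with $2^{m+1}\le y<2^{m+2}$.
For $i\le m$, the interval $J_i/(2\eps)$ lies to the left of $t$, and the nodes divide it into at most $n_i(N)$ pieces.
Jensen's inequality and \eqref{eq:height} give
\[
 0>\varphi(t)\ge c\Bigl(\frac{2^i}{2\eps}\Bigr)^{a+1}n_i(N)^{-a}-2^{m+2}.
\]
This proves \eqref{eq:dense}, and the case $i=m$ gives \eqref{eq:top}.
\end{proof}

A restart-free method cannot add samples to an interval that it has left far behind.
This links the guarantees for different orders.

\begin{lemma}\label{lem:link}
Suppose that Assumption~\ref{asm:free} holds.
Choose $i_0\in\N$ with $\theta2^{i_0}\ge D+2$, and let $\Delta_0\coloneqq2^{i_0+2}$.
Let $\eps\le1/C_0$ and write $N_a\coloneqq N_a(1,\Delta_0,\eps)$.
One can assign an integer $m(a)\ge i_0$ to each $a\in I_q$ with $N_a<\infty$ so that, for all such orders $b\le a$,
\begin{align}
 N_a+1&\ge C_0^{-1/a}\,2^{m(a)}\eps^{-1-1/a},\label{eq:link1}\\
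 C_0\,2^{m(b)}(N_a+1)^b&\ge\bigl(2^{m(a)-i_0}/\eps\bigr)^{1+b}.\label{eq:link2}
\end{align}
\end{lemma}
\begin{proof}
Let $u_i\coloneqq\min\{1,\,2^i/(\eps\,n_i(\infty))\}$, with $u_i=0$ if $n_i(\infty)=\infty$.
Define $m(a)$ as the least integer $m\ge i_0$ such that
\begin{equation}\label{eq:defm}
 (2^i/\eps)\,u_i^a\le C_0\,2^m\qquad(0\le i\le m).
\end{equation}
Let $m_a$ be the index given by Lemma~\ref{lem:dense} for $N=N_a$ and $\Delta=\Delta_0$.
It exceeds $i_0$ and satisfies \eqref{eq:defm}, because $n_i(\infty)\ge n_i(N_a)$.
Thus $m(a)$ exists and $m(a)\le m_a$, and \eqref{eq:top} gives \eqref{eq:link1}.
Since $u_i^a\le u_i^b$ for $b\le a$, we also have $m(a)\le m(b)$.

Now put $i\coloneqq m(a)-i_0$.
By \eqref{eq:top} and $\eps\le1/C_0$,
\begin{equation}\label{eq:visit}
 N_a+1\ge n_{m_a}(N_a)\ge2^{m_a}/\eps>1 .
\end{equation}
Hence $y_j>2^{m_a}\ge2^{i+i_0}$ for some $j\le N_a$.
For all $k\ge j$, Assumption~\ref{asm:free} gives $y_k\ge2^i(D+2)-D\ge2^{i+1}$.
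The run never visits $J_i$ again, so $n_i(\infty)\le N_a+1$.
By \eqref{eq:visit}, $2^i/(\eps(N_a+1))\le1$, and therefore $u_i\ge2^i/(\eps(N_a+1))$.
Since $i\le m(b)$, we may substitute this bound into \eqref{eq:defm} for the order $b$, which yields \eqref{eq:link2}.
\end{proof}

\subsection{Upper bound}
We use \eqref{eq:hor} with an exponent that grows slowly with the accuracy.
For $\eps<1$ and a target step length $h\in(0,1]$, set
\begin{equation}\label{eq:param}
 p\coloneqq q+1+\log(1/\eps),\qquad \lambda_k\coloneqq\frac\eps2\,h^{1-p}.
\end{equation}
The regularizer then acts much like a trust region of radius $h$.
The next lemma parallels the known analysis of fixed-radius trust-region methods (see \citep[Section~4.1.1]{jiang}), but also covers radii that are too large.

Let $\gamma\coloneqq1/2$ if $q\le2$, and $\gamma\coloneqq1/p$ otherwise.
The minimizer in \eqref{eq:hor} satisfies
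\begin{equation}\label{eq:opt}
 \nabla T_k(s_k)=-\lambda_k\norm{s_k}^{p-2}s_k,\qquad T_k(s_k)\le-\gamma\lambda_k\norm{s_k}^p .
\end{equation}
For $q\ge3$, the inequality follows by comparison with $s=0$.
For $q\le2$, it follows from $2T_k(s_k)=\langle\nabla f(x_k)+\nabla T_k(s_k),s_k\rangle$ and $\langle\nabla f(x_k),s_k\rangle\le0$.

\begin{lemma}\label{lem:step}
Let $f\in\F_a(L,\Delta)$, $4L\eps\le\gamma$, and $C_1\coloneqq e^{2(q+1)}$.
If a step of \eqref{eq:hor} with \eqref{eq:param} gives $\norm{\nabla f(x_{k+1})}>\eps$, then
\[
 f(x_{k+1})-f(x_k)\le-\frac\gamma4\eps h+C_1Lh^{a+1}.
\]
\end{lemma}
\begin{proof}
Put $u\coloneqq\norm{s_k}/h$ and $z\coloneqq Lh^a/\eps$.
By \eqref{eq:taylor} and \eqref{eq:opt},
\[
 1<zu^a+\frac12u^{p-1},\qquad \frac{f(x_{k+1})-f(x_k)}{\eps h}\le zu^{a+1}-\frac\gamma2u^p .
\]
We show that the last expression is at most $C_1z-\gamma/4$.
If $u\le1$, the first inequality gives $z>1/2$, and the expression is at most $z\le2z-1/2$.
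If $u>1$, it is at most $zu^{a+1}-\frac\gamma4u^p-\frac\gamma4$, and we are done unless $zu^{a+1}>\frac\gamma4u^p$.
In that case,
\[
 u^{\log(1/\eps)}\le u^{p-a-1}<\frac{4z}{\gamma}\le\frac{4L}{\gamma\eps}\le\eps^{-2}.
\]
Thus $u\le e^2$ and $zu^{a+1}\le C_1z$.
\end{proof}

Given $1\ge h_0\ge h_1\ge\dots>0$, the \emph{phase schedule} runs phases $i=0,1,\dots$ one after another.
Phase $i$ consists of $K_i\coloneqq\lceil2^i/(\eps h_i)\rceil$ steps of \eqref{eq:hor}, with $h=h_i$ in \eqref{eq:param}.
This method satisfies Assumption~\ref{asm:free}.

\begin{lemma}\label{lem:phase}
Let $4L\eps\le\gamma$.
If $m\in\N$ satisfies
\begin{equation}\label{eq:phase}
 \frac\gamma4\,2^m>\Delta+2C_1L\sum_{i=0}^m\frac{2^ih_i^a}{\eps},
\end{equation}
then the phase schedule has $N_a(L,\Delta,\eps)\le2^{m+2}/(\eps h_m)$.
\end{lemma}
\begin{proof}
We have $2^i\le\eps h_iK_i\le2^{i+1}$.
If no iterate of phases $0,\dots,m$ were $\eps$-stationary, Lemma~\ref{lem:step} and \eqref{eq:phase} would give a total decrease larger than $\Delta$.
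These phases contain at most $2^{m+2}/(\eps h_m)$ steps.
\end{proof}

\subsection{Complexity trade-offs}
For two orders, the bounds match up to constant factors.

\begin{theorem}\label{thm:two}
Let $b<a$ belong to $I_q$.
\begin{enumerate}
\item[(a)] For every method satisfying Assumption~\ref{asm:free}, there is $\Delta_0$ such that, as $\eps\to0$,
\[
 N_b(1,\Delta_0,\eps)\,N_a(1,\Delta_0,\eps)^b=\Omega\bigl(\eps^{-(1+b)^2/b}\bigr).
\]
\item[(b)] Let $q\le2$ and $\eta\in[1/a,1/b]$.
There is a phase schedule, independent of $L$ and $\Delta$, such that, for all fixed $L,\Delta>0$,
\[
 N_a(L,\Delta,\eps)=\O(\eps^{-1-\eta}),\qquad N_b(L,\Delta,\eps)=\O\bigl(\eps^{-(2+1/b-b\eta)}\bigr).
\]
These rates match the bound in \textup{(a)}.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Use the notation of Lemma~\ref{lem:link}.
By \eqref{eq:visit}, neither complexity is zero, so we may assume that both are finite.
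Inequality \eqref{eq:link2} gives $C_02^{m(b)}(N_a+1)^b\ge\eps^{-1-b}$.
Combine this with \eqref{eq:link1} for the order $b$.

(b) Put $Y\coloneqq\eps^{b\eta-1}\ge1$, and define $h_i$ by
\[
 h_i^b/\eps=\max\bigl\{Y4^{-i},\ \min\{1,Y^24^{-i}\}\bigr\}.
\]
The sequence $(h_i)$ is nonincreasing, and $h_0=\eps^\eta\le1$.
For the order $b$, we have
\[
 \sum_{i\ge0}\frac{2^ih_i^b}{\eps}\le\sum_{i\ge0}Y2^{-i}+\sum_{2^i\le Y}2^i+\sum_{2^i>Y}Y^22^{-i}\le6Y.
\]
So \eqref{eq:phase} holds for some $m$ with $2^m=\O(Y)$.
For this $m$ we have $h_m=\Omega(\eps^{1/b})$, and Lemma~\ref{lem:phase} gives $N_b=\O(Y\eps^{-1-1/b})$.

For the order $a$, the inequalities $a\eta\ge1$ and $a>b$ give $h_i^a/\eps\le4^{-i}+\eps^{a/b-1}$.
For fixed $m$, the sum in \eqref{eq:phase} is therefore at most $3$ when $\eps$ is small.
Hence \eqref{eq:phase} holds with some $m$ independent of $\eps$.
Since $h_m\ge4^{-m/b}\eps^\eta$, we obtain $N_a=\O(\eps^{-1-\eta})$.
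\end{proof}

Take $q=2$ and $(a,b)=(2,1)$.
The hard functions for the order $b$ have $\varphi''(0)=0$, so their gradients are $1$-Lipschitz.
Conversely, a $C^2$ function with an $L$-Lipschitz gradient and gap at most $\Delta$ lies in $\F_1(2L,\Delta)$.
The theorem therefore compares the two smoothness assumptions used for gradient descent and Newton's method in \citep{mt}.
The optimal pairs of rates are
\[
 \eps^{-2+\alpha}\ \text{ under a Lipschitz Hessian},\qquad \eps^{-2-\alpha}\ \text{ under a Lipschitz gradient},\qquad 0\le\alpha\le\tfrac12 .
\]
Whatever factor a restart-free method gains over gradient descent on the first class, it loses on the second.

We next treat any nonempty set $E\subseteq I_q$ of orders.
A method \emph{attains} a function $\kappa\colon E\to\R$ if
\[
 N_a(L,\Delta,\eps)\le\eps^{-\kappa(a)-o(1)}\quad(\eps\to0)\qquad\text{for all fixed $a\in E$ and $L,\Delta>0$}.
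\]

\begin{theorem}\label{thm:profile}
For every $q\ge1$ and $\kappa\colon E\to\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some method satisfying Assumption~\ref{asm:free} attains $\kappa$.
\item[(ii)] There is $\delta\colon E\to[0,\infty)$ such that
\begin{equation}\label{eq:profile}
 \delta(b)+b\,\kappa(a)\ge(1+b)\bigl(1+\delta(a)\bigr)\qquad\text{for all $b\le a$ in $E$}.
\end{equation}
\item[(iii)] Higher-order regularization with a phase schedule attains $\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (iii) implies (i).
Assume (i), and define $\delta(a)\coloneqq\limsup_{\eps\to0}m(a)/\log_2(1/\eps)$, with $m(a)$ as in Lemma~\ref{lem:link}.
This number is nonnegative, and it is finite by \eqref{eq:link1}.
Taking logarithms in \eqref{eq:link2} gives
\[
 \frac{m(b)}{\log_2(1/\eps)}+b\,\kappa(a)\ge(1+b)\Bigl(1+\frac{m(a)}{\log_2(1/\eps)}\Bigr)-o(1).
\]
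Taking upper limits proves (ii).

Now assume (ii), and put $\eta(a)\coloneqq\kappa(a)-1-\delta(a)$.
Then \eqref{eq:profile} reads
\begin{equation}\label{eq:profile2}
 \delta(b)\ge\delta(a)+1-b\,\eta(a)\qquad(b\le a),
\end{equation}
and the case $b=a$ gives $\eta(a)\ge1/a$.
Let $\omega\coloneqq\exp\sqrt{\log(1/\eps)}$, and define
\[
 E_i\coloneqq\{a\in E:2^i\le\omega\eps^{-\delta(a)}\},\qquad h_i\coloneqq\omega^{-1}\sup_{a\in E_i}\eps^{\eta(a)},
\]
with $h_i\coloneqq h_{i-1}$ if $E_i$ is empty.
Since $E=E_0\supseteq E_1\supseteq\cdots$, the sequence $(h_i)$ is nonincreasing and lies in $(0,1]$.

Fix $b\in E$ and $L,\Delta>0$.
Let $Y\coloneqq\omega\eps^{-\delta(b)}$ and $m\coloneqq\lfloor\log_2Y\rfloor$.
For $i\le m$ and $a\in E_i$, we have $2^i\eps^{b\eta(a)-1}\le Y$.
Indeed, if $a\ge b$, this follows from the definition of $E_i$ and \eqref{eq:profile2}.
If $a<b$, it follows from $b\eta(a)\ge1$ and $2^i\le Y$.
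Consequently,
\[
 \sum_{i=0}^m\frac{2^ih_i^b}{\eps}\le(m+1)\,\omega^{-b}\,Y .
\]
Both $m$ and $1/\gamma$ are $\O(\log(1/\eps))$, whereas $\omega$ grows faster than every power of $\log(1/\eps)$.
Since $2^m>Y/2\ge\omega/2$, condition \eqref{eq:phase} holds for the order $b$ when $\eps$ is small.
Finally, $b\in E_m$, so $h_m\ge\eps^{\eta(b)}/\omega$.
Lemma~\ref{lem:phase} gives $N_b(L,\Delta,\eps)\le4\omega^2\eps^{-\kappa(b)}=\eps^{-\kappa(b)-o(1)}$.
\end{proof}

Thus, among restart-free methods, no use of the derivative history gives better exponents than regularization fixed in advance.
The quantity $\eps^{-\delta(a)}$ plays the role of the objective gap on the class of order $a$, after the steps intended for smoother classes have enlarged it.
When all orders are required at once, these effects accumulate into a logarithm in the exponent.

\begin{corollary}\label{cor:ln}
\begin{enumerate}
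\item[(a)] A phase schedule attains $\kappa(a)=1+1/a+\log(q/a)$ on all of $I_q$.
\item[(b)] Let $q=1$, and suppose that a method satisfying Assumption~\ref{asm:free} attains $\kappa(\nu)=1+1/\nu+r(\nu)$ on $(0,1]$.
If $r(\nu)=\O(\nu^{-\mu})$ as $\nu\to0$ for some $\mu<1$, then
\[
 r(\nu)\ge\log(1/\nu)-\O(1)\qquad(\nu\to0).
\]
In particular, $r(\nu)-\log(1/\nu)\to-\infty$ is impossible.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Take $\delta(a)=\log(q/a)$, so that $\eta(a)=1/a$.
Then \eqref{eq:profile2} is the inequality $\log(a/b)\ge1-b/a$.

(b) Let $\delta$ be as in Theorem~\ref{thm:profile}.
Since $\eta(a)=1/a+r(a)-\delta(a)\ge1/a$, we have $r(a)\ge\delta(a)\ge0$ and $\eta(a)\le1/a+r(a)$.
Hence \eqref{eq:profile2} gives
\begin{equation}\label{eq:chain}
 \delta(b)\ge\delta(a)+1-b/a-a\,r(a)\qquad(b\le a).
\end{equation}
Let $a_j\coloneqq j^{-2/(1-\mu)}$ for $j\ge1$.
Then $a_jr(a_j)=\O(j^{-2})$ and $1-a_{j+1}/a_j=\log(a_j/a_{j+1})-\O(j^{-2})$.
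Summing \eqref{eq:chain} along this sequence gives $\delta(a_j)\ge\log(1/a_j)-\O(1)$.
For $\nu\in(a_{j+1},a_j]$, one more application gives $r(\nu)\ge\delta(\nu)\ge\delta(a_j)-\O(1)$.
Since $a_j/a_{j+1}$ is bounded, the first claim follows.
If $r(\nu)-\log(1/\nu)\to-\infty$, then $r(\nu)=\O(\nu^{-1/2})$, which contradicts the first claim.
\end{proof}

\paragraph{Related work.}
For a single known class, Chewi et al.~\citep{chewi} proved that deterministic gradient-only methods need $\Omega(\eps^{-2})$ queries in one dimension.
Zhou and Suzuki~\citep{zhou} extended this to higher derivatives and H\"older classes, where the exponent is $1+1/a$ in our notation.
Our lower bounds exceed these exponents because one method must serve several classes.
With function values, the exponent $1+1/a$ is attained for all $a\in I_q$ at once.
This was shown by Grapiglia and Nesterov~\citep{gn} for $q=2$ and by Cartis et al.~\citep[Corollary~3.9]{cgt19} for general $q$.
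Yagishita and Ito~\citep{yi} obtain it for $q=1$ with function values but without a line search.
Gratton et al.~\citep{gjt} showed that function values can be dropped without changing the exponent when the highest derivative is Lipschitz.
Theorem~\ref{thm:two} shows that, for deterministic restart-free methods, this conclusion fails once the order is unknown.

\section{The number of restarts}\label{sec:returns}
Finally, we drop Assumption~\ref{asm:free} and count how often a method must go back.
Fix an integer $i\ge2$.
We say that the linear run makes $n$ \emph{returns} if there are indices $j_1<k_1<\dots<j_n<k_n$ with $y_{j_l}>2^i$ and $y_{k_l}<2$ for every $l$.

\begin{theorem}\label{thm:returns}
Let $b\in I_q$ with $b<q$.
There is $c'>0$, depending only on $b$ and $q$, with the following property.
Let $\eps<1$, $\rho\ge2$, and $\Delta\coloneqq2^{i+2}$.
If a method satisfies
\[
 N_a(1,\Delta,\eps)+1\le\rho\,\eps^{-1-1/a}\qquad\text{for all $a\in[b,q]$},
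\]
then its linear run makes at least $c'\log(1/\eps)/\log\rho-1$ returns within $\rho\,\eps^{-1-1/b}$ iterations.
\end{theorem}
\begin{proof}
For $a\in[b,q]$, apply Lemma~\ref{lem:dense} with $N=M_a\coloneqq\lfloor\rho\eps^{-1-1/a}\rfloor-1$.
The resulting index satisfies $m>i$, and \eqref{eq:top} gives $2^m\le C_0^{1/b}\rho$.
With $V\coloneqq(C_0^{1+1/b}\rho)^{1/b}$, inequality \eqref{eq:dense} therefore implies
\[
 n_l(M_a)\ge\eps^{-1-1/a}/V\qquad\text{for $l\in\{0,i\}$}.
\]
Define $a_0\coloneqq q$ and $a_{j+1}$ by $\eps^{-1/a_{j+1}}=2\rho V\eps^{-1/a_j}$.
Then $a_0,\dots,a_n\in[b,q]$ for
\[
 n\coloneqq\Bigl\lfloor\Bigl(\frac1b-\frac1q\Bigr)\frac{\log(1/\eps)}{\log(2\rho V)}\Bigr\rfloor .
\]
For $j<n$ and $l\in\{0,i\}$, we obtain
\[
 n_l(M_{a_{j+1}})\ge2\rho\,\eps^{-1-1/a_j}>M_{a_j}+1\ge n_l(M_{a_j}).
\]
So the run visits both $J_0$ and $J_i$ in each of the $n$ time windows $(M_{a_j},M_{a_{j+1}}]$.
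Any two consecutive windows contain a return, which gives at least $\lfloor n/2\rfloor$ returns.
Since $\log(2\rho V)=\O(\log\rho)$, the claim follows.
\end{proof}

The theorem allows the method to know $\Delta$.
In that setting it is sharp for $q\le2$, small $\eps$, and $\rho$ larger than a constant depending on $b$ and $\Delta$.
To see this, use the doubling trick with a ratio $R\ge2$.
Stage $j=0,1,\dots$ starts from $x_0$ and makes $\lceil17\Delta/(\eps h)\rceil$ steps of \eqref{eq:hor}, with $h=R^{-j}$ in \eqref{eq:param}.
Once $16C_1h^a\le\eps$, Lemma~\ref{lem:step} with $L=1$ shows that every step either finds an $\eps$-stationary point or decreases $f$ by at least $\eps h/16$.
Such a stage must succeed, so the total cost is $\O(R\Delta\eps^{-1-1/a})$, uniformly over $a\in[b,q]$.
Taking $R$ to be a small constant multiple of $\rho$ meets the hypothesis of the theorem.
The linear run increases within each stage, and stage $j$ has at least $R^j$ steps.
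It therefore makes $\O(1+\log(1/\eps)/\log\rho)$ returns in the stated number of iterations.

\section{Conclusion}\label{sec:conclusion}
For deterministic methods without function values, going back to the initial point has a provable benefit.
Without it, memoryless rules that know neither a horizon nor $\eps$ pay a logarithmic price for an unknown Lipschitz constant, and all restart-free methods pay a polynomial price for an unknown H\"older exponent.
In the ranges covered by Theorems~\ref{thm:log-upper}--\ref{thm:profile}, higher-order regularization matches these prices, so another regularizer cannot improve the exponents.

Several questions remain open.
We have not decided whether the boundary $(qA-1)B=1$ is attainable, and Theorem~\ref{thm:log-upper} does not cover $q\ge3$ or $A\le1+1/q$.
The schedules in Section~\ref{sec:holder} use $\eps$ and take $p$ of order $\log(1/\eps)$, and we have not determined the best exponents for a fixed $p$.
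Finally, our hard functions are built around the query points and depend on $\eps$, so the lower bounds do not apply to randomized methods or to the asymptotic rate on a single fixed function.

\end{document}
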